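# Single-Server PIR with Private Coded Side Information over a Fixed Field: An Exact Threshold and a Kakeya Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error single-server Private Information Retrieval with Private Coded Side Information (PIR-PCSI) over a fixed field $\mathbb F_q$. A server stores $K$ messages. A user knows a random linear combination of $M\ge2$ of them and wants a message outside this combination, while hiding the indices of all these messages. Over large fields, the optimal download cost is known to be $K-M$.

Allowing all (linear and non-linear) protocols and all message lengths, we prove that the optimal cost equals $K-1$ if and only if $K>M+(M-1)(q-1)^{M-1}$. Scalar-linear protocols already need $K-1$ when $K>(M-1)(q+1)$.

We then require the coefficients of the side information to be hidden as well. For fixed $K$ and $M>K/2$, we show that the optimal cost is $K-1-\Theta(1/\log q)$. This determines the infimum capacity over all fields, which Lu and Jafar left open. The converse rests on the finite field Kakeya theorem, and no $\mathbb F_q$-linear protocol attains the second-order term as $q\to\infty$.

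## I. Introduction

In information-theoretic Private Information Retrieval (PIR) [1], [2], a user downloads a message from a database without revealing which one. With a single server, this requires downloading all $K$ messages. Kadhe et al. [3] showed that a user who already knows $M$ messages can download only $K-M$, while also hiding which messages it knows.

Heidarzadeh, Kazemi, and Sprintson [4], [5] showed that one random linear combination of $M$ messages gives the same saving. Their protocol assumes that the coefficients come from a field of size $q\ge K$. For smaller fields, they noted that it depends on the existence of a suitable maximum distance separable (MDS) code.

Lu and Jafar [6] showed that the field matters. For demands outside the side information, the worst field is $\mathbb F_2$, where the optimal cost is $K-\max\{1,M/(K-M)\}$. They also considered hiding the coefficients. For $M>K/2$, they placed the worst-case cost of this variant between $K-\min\{2,M/(K-M)\}$ and $K-1$.

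In this work, we ask how far the field size assumption of [4] can be relaxed, and how much of the saving survives when the coefficients are private.

### A. Main Contributions

All our results concern zero-error retrieval of a demand outside the side information (Model I of [4]), with $2\le M\le K-1$.

For every $q$, we determine exactly when the side information is worth more than one message. This happens if and only if $K\le M+(M-1)(q-1)^{M-1}$. For $q\ge3$ this threshold is exponential in $M$, whereas scalar-linear protocols fail beyond $K=(M-1)(q+1)$. For $q\geq 3$ we also construct vector-linear protocols that save $\Omega\big(M/\log_q(qK/M)\big)-O(1)$ messages.

With private coefficients, we show that the infimum capacity is $(K-1)^{-1}$. When $M>K/2$ no field attains it, and for fixed $K$ and $M$ the gap has exact order $1/\log q$. For $\mathbb F_q$-linear protocols the gap is only $O(1/q)$.

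The proofs recast the capacity as a projection problem of the sum-difference type studied by Katz and Tao [7]. The converse for private coefficients uses the Kakeya bound of Dvir, Kopparty, Saraf, and Sudan [8], through an argument of Green and Ruzsa [9].

## II. Problem Formulation

Let $q$ be a prime power, and let $2\le M\le K-1$. We write $[K]=\{1,\dots,K\}$ and $\mathbb F_q^\times=\mathbb F_q\setminus\{0\}$. Entropies are in $q$-ary units.

A server stores $X=(X_1,\dots,X_K)$, where the messages are independent and uniform over $\mathbb F_{q^m}\cong\mathbb F_q^m$. The pair $(W,S)$ is uniform subject to $S\subset[K]$, $|S|=M$, and $W\in[K]\setminus S$. Given $(W,S)$, the coefficient vector $C$ is uniform over $(\mathbb F_q^\times)^S$. For $c\in\mathbb F_q^S$, we write
$$c\cdot x\triangleq\sum_{i\in S}c_ix_i .$$
The user knows $W$, $S$, $C$, and the side information $Y=C\cdot X$, and wants $X_W$.

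The user sends a discrete query $Q$, which is a stochastic function of $(W,S,C)$. As in [5], [6], the tuple $(W,S,C,Q)$ is independent of $X$. The server returns an answer $A$, which is a function of $(Q,X)$. The *recoverability condition* is
$$H(X_W\mid A,Q,Y,W,S,C)=0.$$
We consider two privacy conditions.

*$(W,S)$-privacy:* $Q$ is independent of $(W,S)$. This is the PIR-PCSI–I problem of [4].

*$(W,S,C)$-privacy:* $Q$ is independent of $(W,S,C)$. This is the PIR-PCSI–I problem with private coefficients of [6].

The *download cost* of a protocol is $H(A\mid Q)/m$, and its *saving* is $K$ minus its download cost. Our protocols have fixed-length answers, so the results also hold if the cost is measured by answer length.

For fixed $K,M,q$, let $\sigma$ and $\sigma^{\rm pri}$ be the suprema of the saving, over all $m$ and all protocols, under the two privacy conditions. The corresponding capacities are $(K-\sigma)^{-1}$ and $(K-\sigma^{\rm pri})^{-1}$.

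A protocol is *linear* if, for each query, the answer is an $\mathbb F_q$-linear function of $X$. It is *scalar-linear* if this function is $\mathbb F_{q^m}$-linear.

## III. Main Results

Theorems 1 and 2 concern $(W,S)$-privacy and are proved in Section IV. Theorems 3 and 4 concern $(W,S,C)$-privacy and are proved in Section V.

**Theorem 1.** *For every $q$ and $2\le M\le K-1$:*

*(a) If a linear $[K,M]$ MDS code over $\mathbb F_q$ exists, then $\sigma=M$. Otherwise, $\sigma\le M-1$.*

*(b) If $t\in[M-1]$ and $K>M+(M-1)(q-1)^t$, then $\sigma\le M-t$.*

*(c) We have $\sigma\ge1$, with equality if and only if*
$$K>M+(M-1)(q-1)^{M-1}.$$

The converse is a short counting argument. The main point is that it is exact at $t=M-1$. We prove this with a code that has one block for each possible side information index set.

**Remark 1.** The achievability in (a) is due to [4], and the case $q=2$ of (c) is due to [6]. For $M=2$, Theorem 1 gives the capacity over every field: it is $(K-2)^{-1}$ for $K\le q+1$ and $(K-1)^{-1}$ otherwise.

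The code used for (c) saves only slightly more than one message. The next theorem gives large savings well beyond the reach of scalar-linear protocols.

**Theorem 2.** *Let $2\le M\le K-1$, and require $(W,S)$-privacy.*

*(a) If $K>(M-1)(q+1)$, every scalar-linear protocol has saving at most $1$.*

*(b) Let $q\ge3$, $\gamma=\log_q(q/2)$, and $r=\lceil(2/\gamma)\log_q(6K/M)\rceil$. There is a linear protocol with saving at least*
$$\frac{\gamma M}{4r}-\frac32 .$$

**Remark 2.** Since $\gamma>1/3$, we have $r=O(\log_q(qK/M))$ with an absolute constant. For example, at $K=2qM$ linear protocols save $\Theta(M)$ messages as $M\to\infty$, while scalar-linear protocols save at most one. We do not determine $\sigma$ in general between the two extremes of Theorem 1.

**Theorem 3.** *Let $K/2<M\le K-1$ and $d=K-M+1$. For every $q$,*
$$1+\frac{\binom Md}{\binom Kd}\cdot\frac{\ln2}{3d^2\ln q}\ \le\ \sigma^{\rm pri}\ \le\ 1+\frac{2M-K}{K-M}\cdot\frac1{\ln q}.$$

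The converse uses an entropy form of the Kakeya theorem. The achievability uses a quadric on which a non-zero linear combination loses information exactly when none of its coefficients is zero.

**Remark 3.** For $M\le K/2$, it is known that $\sigma^{\rm pri}=1$ [6, Theorems 8 and 9]. Thus, the infimum capacity with private coefficients is $(K-1)^{-1}$ for every $M$. This closes the gap in [6, Theorem 9].

**Theorem 4.** *Let $q\ge3$ and $2\le M\le K-1$. Every linear protocol with $(W,S,C)$-privacy has saving at most $1+1/(q-2)$. In contrast, $\sigma^{\rm pri}\ge\log_qK$ when $M=K-1$.*

**Remark 4.** By Theorems 3 and 4, for fixed $K$ and $M>K/2$, linear protocols are strictly suboptimal over all sufficiently large fields. For fixed $q\ge3$ and $M=K-1$, non-linear protocols increase the saving by a factor that is unbounded in $K$.

## IV. The PIR-PCSI–I Problem

### A. Converse for Theorem 1

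Let $E$ be a finite vector space over $\mathbb F_q$, and let $\mathcal N\subseteq E^K$ be non-empty. We call $\mathcal N$ *decodable* if for every pair $(W,S)$ there is a vector $c=c^{W,S}\in(\mathbb F_q^\times)^S$ such that
$$x,x'\in\mathcal N,\quad c\cdot x=c\cdot x'\quad\Longrightarrow\quad x_W=x'_W. \tag{1}$$
We call $\mathcal N$ *fully decodable* if (1) holds for every $(W,S)$ and every $c\in(\mathbb F_q^\times)^S$. Both properties pass to translates and non-empty subsets. By (1),
$$\text{any $M$ coordinates determine a point of a decodable set.} \tag{2}$$

The following is a set version of the necessary condition in [4, Lemma 1].

**Lemma 1.** *A protocol with $(W,S)$-privacy and saving $s$ yields a decodable set $\mathcal N\subseteq(\mathbb F_q^m)^K$ with $\log_q|\mathcal N|\ge sm$. Under $(W,S,C)$-privacy, $\mathcal N$ is fully decodable. For a linear (scalar-linear) protocol, $\mathcal N$ can be taken to be a subspace over $\mathbb F_q$ (over $\mathbb F_{q^m}$).*

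*Proof:* Given a realization of $(Q,A)$, the database is uniform over the set $\mathcal N$ of databases that give this answer to this query. Since $H(X\mid Q,A)=Km-H(A\mid Q)=sm$, some realization has $\log_q|\mathcal N|\ge sm$.

By privacy, for each $(W,S)$ this query has positive probability under some coefficient vector $c$. Under $(W,S,C)$-privacy this holds for every $c$. Since $X$ is independent of $(W,S,C,Q)$, recoverability gives (1). In the linear cases, $\mathcal N$ is a coset, which we translate to the origin. ∎

**Lemma 2.** *We have $\sigma\le M$, and the upper bounds in Theorem 1(a) and (b) hold.*

*Proof:* Take $\mathcal N$ from Lemma 1. By (2), $|\mathcal N|\le q^{Mm}$.

Fix $S=[M]$. Let $b_i\in\mathbb F_q^S$ be the $i$th unit vector for $i\in S$, and let $b_i=c^{i,S}$ for $i\notin S$. On $\mathcal N$, each $x_i$ is a function of $b_i\cdot x$. Suppose that some $M$ of the $b_i$ lie in a subspace of dimension $\ell$. Then $\ell$ elements of $\mathbb F_q^m$ determine $M$ coordinates of $x$, and hence determine $x$. Thus, the saving is at most $\ell$.

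If no $[K,M]$ MDS code exists, some $M$ of the $b_i$ are linearly dependent, and we can take $\ell=M-1$.

For (b), classify the $K-M$ vectors $b_i$ with $i\notin S$ by their first $t+1$ entries, up to scaling. These entries are non-zero, so there are $(q-1)^t$ classes. By assumption, some class contains $M$ of the vectors. They lie in a subspace of dimension $1+(M-t-1)=M-t$. ∎

### B. Achievability for Theorem 1

Let $\mathcal N\subseteq(\mathbb F_q^m)^K$ be decodable, and let $\tau_1+\mathcal N,\dots,\tau_J+\mathcal N$ cover $(\mathbb F_q^m)^K$. The following protocol combines the random multipliers of [4] with covering by translates, a device familiar from index coding [10].

**Translate-Cover Protocol:**

*Step 1:* The user sets $a_i=C_i/c^{W,S}_i$ for $i\in S$, and draws the other $a_i$ independently and uniformly from $\mathbb F_q^\times$. The query is $(a_1,\dots,a_K)$.

*Step 2:* The server forms $X'=(a_1X_1,\dots,a_KX_K)$ and returns the least $j$ such that $X'-\tau_j\in\mathcal N$.

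*Step 3:* The user computes $c^{W,S}\cdot(X'-\tau_j)=Y-c^{W,S}\cdot\tau_j$. By (1), this determines $(X'-\tau_j)_W$, and hence $X_W$.

The query is uniform over $(\mathbb F_q^\times)^K$ for every $(W,S)$, so the protocol is $(W,S)$-private. Its cost is at most $(\log_qJ)/m$.

If $\mathcal N$ is fully decodable, the user instead takes all $a_i=1$ and decodes with $C$. This gives $(W,S,C)$-privacy. If $\mathcal N$ is a subspace, the server can return the syndrome of $X'$. This is a linear protocol with saving $(\dim\mathcal N)/m$.

The next lemma shows that only the entropies of the combinations matter, and not the dimension of $E$.

**Lemma 3.** *Let $\mathcal N\subseteq E^K$ be decodable with $|\mathcal N|\ge2$, and let $Z$ be uniform over $\mathcal N$. Then*
$$\sigma\ge H(Z)/h,\qquad h\triangleq\max_{W,S}H(c^{W,S}\cdot Z).$$
*If $\mathcal N$ is fully decodable, the same bound holds for $\sigma^{\rm pri}$, with the maximum taken over all $S$ and all $c\in(\mathbb F_q^\times)^S$.*

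*Proof:* Let $\mathcal F$ be the finite set of coefficient vectors in the maximum. Note that $h>0$ by (1). Fix $\delta>0$ and let $n$ be large. The product $\mathcal N^n\subseteq(E^n)^K$ satisfies (1) for the same vectors as $\mathcal N$.

By typicality, there are sets $T_c\subseteq E^n$ with $|T_c|\le q^{n(h+\delta)}$ such that a $1-o(1)$ fraction of the points $x\in\mathcal N^n$ satisfy $c\cdot x\in T_c$ for all $c\in\mathcal F$. Let $m=\lceil n(h+2\delta)\rceil$, and let $\pi:E^n\to\mathbb F_q^m$ be a uniformly random linear map. Call such a point $x$ *good* if
$$\pi(c\cdot x)\ne\pi(y)\quad\text{for all }c\in\mathcal F\text{ and }y\in T_c\setminus\{c\cdot x\}.$$
This fails with probability at most $|\mathcal F|q^{-n\delta}$. Hence, for some $\pi$, at least half of $\mathcal N^n$ is good.

Apply $\pi$ to each coordinate of the good points, and call the image $\mathcal N'$. If $x,x'$ are good and $\pi(c\cdot x)=\pi(c\cdot x')$, then $c\cdot x=c\cdot x'$. It follows that $\mathcal N'$ satisfies (1). It also follows, by using (1) for every $W$, that distinct good points have distinct images. Thus, $|\mathcal N'|\ge|\mathcal N|^n/2$.

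A given point is missed by $J$ independent random translates of $\mathcal N'$ with probability at most $\exp(-J|\mathcal N'|q^{-Km})$. So a cover exists with
$$J=\big\lfloor (Km\ln q)\,q^{Km}/|\mathcal N'|\big\rfloor+1.$$
The Translate-Cover protocol then has saving at least $H(Z)/(h+2\delta)-o(1)$. Let $n\to\infty$ and then $\delta\to0$. ∎

Let $e_i$ denote the $i$th unit vector. With $E=\mathbb F_q^K$, the set $\{(ze_1,\dots,ze_K):z\in\mathbb F_q\}$ is fully decodable, and has $H(Z)=h=1$. Hence, $\sigma\ge\sigma^{\rm pri}\ge1$.

In a $[K,M]$ MDS code, each coordinate is a combination of any $M$ others with all coefficients non-zero. Such a code is therefore decodable and gives saving $M$. It remains to prove the following.

**Lemma 4.** *If $K\le M+(M-1)(q-1)^{M-1}$, then $\sigma\ge n/(n-1)$, where $n=M\binom KM$.*

*Proof:* The set $(\mathbb F_q^\times)^S$ has $(q-1)^{M-1}$ classes under scaling. For each $S$, we can therefore choose the $K-M$ vectors $c^{W,S}$ so that no $M$ of them lie in the same class. Let $\Lambda_{W,S}\subset\mathbb F_q^S$ be the line spanned by the entrywise inverse of $c^{W,S}$.

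For each $M$-subset $T\subset[K]$, define
$$E_T=\big(\mathbb F_q^T/\langle\mathbf 1\rangle\big)\ \oplus\ \bigoplus_{j\notin T}\big(\mathbb F_q^T/\Lambda_{j,T}\big),$$
where $\mathbf 1$ is the all-one vector. For $u\in\mathbb F_q^T$, define $x^T(u)\in E_T^K$ as follows:

- For $i\in T$, the coordinate $x^T_i(u)$ is the class of $u_ie_i$ in the first summand.
- For $j\notin T$, the coordinate $x^T_j(u)$ is the class of $u$ in the summand indexed by $j$.

The map $x^T$ is linear, and it is injective because $M\ge2$. Let $E=\bigoplus_TE_T$, and let $\mathcal N\subseteq E^K$ be the direct sum of the images of these maps. Then $\dim\mathcal N=n$.

Fix $(W,S)$ and $c=c^{W,S}$. We compute the kernel of $x\mapsto c\cdot x$ in each block.

*Case (i): $T=S$.* Here $c\cdot x^S(u)$ is the class of $(c_iu_i)_{i\in S}$ modulo $\langle\mathbf 1\rangle$. It vanishes exactly when $u\in\Lambda_{W,S}$, that is, exactly when $x^S_W(u)=0$.

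*Case (ii): $T\ne S$.* Suppose that $c\cdot x^T(u)=0$. In the first summand, $\sum_{i\in S\cap T}c_iu_ie_i$ is then a multiple of $\mathbf 1$. It vanishes on the non-empty set $T\setminus S$, so $u_i=0$ for all $i\in S\cap T$. The other summands give $u\in\Lambda_{j,T}$ for every $j$ in the non-empty set $S\setminus T$.

If $S\cap T\ne\emptyset$, then $u$ has a zero entry and is a multiple of a vector with no zero entries. Hence, $u=0$. If $S\cap T=\emptyset$, then $u$ lies on $M$ lines $\Lambda_{j,T}$, which are not all equal. Again $u=0$.

Thus, the kernel on $\mathcal N$ is one-dimensional, and $x_W$ vanishes on it. So $\mathcal N$ is decodable, and Lemma 3 applies with $H(Z)=n$ and $h=n-1$. ∎

### C. Converse for Theorem 2

**Lemma 5.** *If $K>(M-1)(q+1)$, every scalar-linear protocol has saving at most $1$.*

*Proof:* Suppose not, and let $F=\mathbb F_{q^m}$. By Lemma 1, after passing to a subspace, there is a decodable $F$-subspace $\mathcal N\subseteq F^K$ of dimension $2$.

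Choose $W$ such that $x_W$ is not identically zero on $\mathcal N$, and let $g$ span $\{x\in\mathcal N:x_W=0\}$. For every $S\not\ni W$, the form $x\mapsto c^{W,S}\cdot x$ has a non-zero kernel on $\mathcal N$. By (1), this kernel lies in $Fg$. Hence,
$$c^{W,S}\cdot g=0\quad\text{for all }S\not\ni W. \tag{3}$$

We claim that the entries of $g$ span a one-dimensional space over $\mathbb F_q$. Otherwise, there is an $\mathbb F_q$-linear map $\psi:F\to\mathbb F_q^2$ such that the $\psi(g_i)$ span $\mathbb F_q^2$. Since $K-1\ge(M-1)(q+1)$, one of the $q+1$ lines through the origin contains $\psi(g_i)$ for $M-1$ indices $i\ne W$. Form $S$ from these indices and one index $j$ with $\psi(g_j)$ off the line. Note that $j\neq W$, since $g_W=0$. Then $\psi(c^{W,S}\cdot g)\ne0$, contradicting (3).

We may therefore scale $g$ to lie in $\mathbb F_q^K$. Repeating the argument with an index $W'$ such that $g_{W'}\ne0$ gives $g'\in\mathcal N\cap\mathbb F_q^K$, independent of $g$. Among the $K$ pairs $(g_i,g'_i)\in\mathbb F_q^2$, some $M$ lie on one line through the origin. So a non-zero combination of $g$ and $g'$ has $M$ zero coordinates, contradicting (2). ∎

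### D. Achievability for Theorem 2

Let $F=\mathbb F_{q^r}$ and $n=\lfloor\gamma M/(2r)\rfloor-2$. We assume $n\ge1$, since otherwise the claimed bound is negative.

**Lemma 6.** *There exist $v_1,\dots,v_K\in F^2$ and $f_1,\dots,f_K\in F^n$ such that, for every $M$-subset $S$, some $u\in F^2$ satisfies*
$$\Big\{\sum_{i\in S}c_i(u^{\mathsf T}v_i)f_i:\ c\in(\mathbb F_q^\times)^S\Big\}=F^n. \tag{4}$$

Given Lemma 6, take $m=2r$ and
$$\mathcal N=\big\{\big((f_1^{\mathsf T}z)v_1,\dots,(f_K^{\mathsf T}z)v_K\big):z\in F^n\big\}\subseteq(F^2)^K.$$
By (4), for every $y\in F^n$ there is $c\in(\mathbb F_q^\times)^S$ with $u^{\mathsf T}(c\cdot x)=y^{\mathsf T}z$. In particular, $x$ determines $z$, so $\dim_{\mathbb F_q}\mathcal N=rn$. Taking $y=f_W$ shows that $\mathcal N$ is decodable. The resulting linear protocol has saving $n/2\ge\gamma M/(4r)-3/2$, which proves Theorem 2(b).

*Proof of Lemma 6:* Choose all $v_i$ and $f_i$ independently and uniformly. Let $\mathrm{Tr}:F\to\mathbb F_q$ be the trace, and let $\chi$ be a non-trivial additive character of $\mathbb F_q$. Put $w(0)=1$ and $w(t)=1/(q-1)$ for $t\in\mathbb F_q^\times$. Then $|\mathbb E\,\chi(at)|=w(t)$ for $a$ uniform over $\mathbb F_q^\times$.

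Fix $S$. For $B\in F^{2\times n}$ and non-zero $u\in F^2$, define
$$P(B)=\prod_{i\in S}w\big(\mathrm{Tr}(v_i^{\mathsf T}Bf_i)\big),\qquad \Phi(u)=\sum_{g\in F^n\setminus\{0\}}P(ug^{\mathsf T}).$$
By Fourier inversion, for uniform $c$ the sum in (4) takes each value with probability at least $|F|^{-n}(1-\Phi(u))$. So (4) holds whenever $\Phi(u)<1$. Call $S$ *bad* if $\Phi(u)\ge1$ for all $u\ne0$.

Let $\Psi=\sum P(B_1)\cdots P(B_r)$, where the sum runs over ordered $r$-tuples of rank-one matrices that are linearly independent over $\mathbb F_q$. We claim that $\Psi\ge1$ if $S$ is bad.

Indeed, there are $q^r+1$ distinct spaces $\{ug^{\mathsf T}:g\in F^n\}$ with $u\neq0$, and any two meet only in $0$. The $\mathbb F_q$-span of fewer than $r$ matrices has fewer than $q^r$ elements, so it meets one of these spaces only in $0$. Every non-zero matrix of that space extends the tuple, and their values of $P$ sum to at least $1$. The claim follows by induction on the length of the tuple.

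We next bound $\mathbb E\Psi$. We can write $w(t)=\sum_{\lambda\in\mathbb F_q}p_\lambda\chi(\lambda t)$, where
$$p_0=\frac2q,\qquad p_\lambda=\frac{q-2}{q(q-1)}\quad(\lambda\ne0)$$
form a probability distribution. For $B\ne0$ and independent uniform $v,f$,
$$\mathbb E\,\chi\big(\mathrm{Tr}(v^{\mathsf T}Bf)\big)=\mathbb P(v^{\mathsf T}B=0)\le q^{-r}.$$
Expanding each factor $w$, we obtain, for $\mathbb F_q$-independent $B_1,\dots,B_r$,
$$\mathbb E\prod_{j=1}^rw\big(\mathrm{Tr}(v^{\mathsf T}B_jf)\big)\le(2/q)^r+q^{-r}\le2q^{-\gamma r}.$$
There are at most $q^{r(n+2)}$ rank-one matrices, so $\mathbb E\Psi\le q^{r^2(n+2)}(2q^{-\gamma r})^M$.

By Markov's inequality and $\binom KM<(3K/M)^M$, the probability that some $S$ is bad is strictly less than
$$q^{r^2(n+2)}\Big(\frac{6K}{M}\,q^{-\gamma r}\Big)^M\le q^{r^2(n+2)-\gamma rM/2}\le1.$$
The two inequalities follow from the choices of $r$ and $n$, respectively. ∎

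## V. The Problem with Private Coefficients

### A. Converse for Theorem 3

Let $\eta=\log_q(2-1/q)$. We use the following result [8, Theorem 11]: *a subset of $\mathbb F_q^\ell$ that contains a line in every direction has at least $q^{(1-\eta)\ell}$ points.*

The next lemma is a variant of [9, Theorem 1.3], which is stated for prime fields and with a maximum in place of the average. Our proof follows the method of [9].

**Lemma 7.** *For jointly distributed random vectors $U,V$ in a finite $\mathbb F_q$-vector space,*
$$\frac1q\sum_{t\in\mathbb F_q}H(U+tV)\ge(1-\eta)H(V).$$

*Proof:* Put $h=\sum_tH(U+tV)$ and $g=qH(V)$. We may assume $g>0$. Take independent copies $(U_a,V_a)$ of $(U,V)$ for $a\in\mathbb F_q$, and set $U'=(U_a+aV_a)_a$ and $V'=(V_a)_a$. Then $H(V')=g$, and $H(U'+tV')=h$ for every $t$.

Fix $0<\delta<g/2$, and take $n$ independent copies of $(U',V')$, with $n$ large. By typicality, there is a set of outcomes $(u,v)$, of probability at least $1/2$, with two properties:

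- For each $t$, the vector $u+tv$ takes at most $q^{n(h+\delta)}$ values on this set.
- Each $v$ that occurs has marginal probability at most $q^{-n(g-\delta)}$.

Let $\mathcal B$ be the union of the sets $\{u+tv:t\in\mathbb F_q\}$ over these outcomes. Then $|\mathcal B|\le q^{n(h+\delta)+1}$, and at least $q^{n(g-\delta)}/2$ distinct vectors $v$ occur.

Let $\ell=\lfloor n(g-2\delta)\rfloor$, and select $q^\ell$ of these vectors. Under a uniformly random linear map $\pi$ to $\mathbb F_q^\ell$, the expected number of colliding pairs is $(q^\ell-1)/2$. So for some $\pi$ they have at least $(q^\ell+1)/2$ distinct images. Then $\pi(\mathcal B)$ contains a line in direction $y$ for at least half of the non-zero vectors $y\in\mathbb F_q^\ell$.

Take the union of the images of $\pi(\mathcal B)$ under $\lceil\ell\log_2q\rceil$ independent uniform elements of $\mathrm{GL}_\ell(\mathbb F_q)$. A given non-zero direction is missed with probability at most $q^{-\ell}$. Hence, some such union contains a line in every direction, and the Kakeya bound gives
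$$\lceil\ell\log_2q\rceil\,q^{n(h+\delta)+1}\ge q^{(1-\eta)\ell}.$$
Letting $n\to\infty$ and then $\delta\to0$ yields $h\ge(1-\eta)g$. ∎

Define $\varepsilon=q\eta/(q-1)$. Since $\ln(2-1/q)\le(q-1)/q$, we have $\varepsilon\le1/\ln q$.

**Lemma 8.** *For $K/2<M\le K-1$, we have $\sigma^{\rm pri}\le1+\frac{2M-K}{K-M}\,\varepsilon$.*

*Proof:* Let $Z$ be uniform over the fully decodable set of Lemma 1, and put $k=K-M$. Let $b$ be uniform over $(\mathbb F_q^\times)^K$ and independent of $Z$, and let $T=\sum_{i=1}^Kb_iZ_i$.

Fix a $k$-subset $R$ with complement $S$, and fix a value of $b$. Put
$$V=\sum_{i\in S}b_iZ_i,\qquad U=\sum_{i\in R}b_iZ_i.$$
By full decodability, $V$ determines $Z_R\triangleq(Z_i)_{i\in R}$. It therefore determines $U$ and $T=U+V$ as well. Since $H(V)\le m$, averaging over $b$ gives
$$H(T,Z_R\mid b)\le m. \tag{5}$$

Again with $b$ fixed, both $Z_R$ and $U+tV$ are functions of $V$. Thus,
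$$H(Z_R\mid U+tV)\le H(V\mid U+tV)=H(V)-H(U+tV).$$
By Lemma 7, the sum of the right side over $t\in\mathbb F_q$ is at most $q\eta m$. Its terms are non-negative, so its average over $t\ne0$ is at most $\varepsilon m$. Multiplying $(b_i)_{i\in S}$ by any $t\ne0$ preserves the distribution of $b$, and replaces $T$ by $U+tV$. Hence,
$$H(Z_R\mid T,b)\le\varepsilon m. \tag{6}$$

Let $\alpha_j$ be the average of $H(Z_I\mid T,b)$ over all $j$-subsets $I\subseteq[K]$. By Han's inequality [11, Sec. 17.6], $\alpha_j/j$ is non-increasing in $j$. By (2), $\alpha_M=H(Z\mid T,b)$. Since $M>k$,
$$\begin{aligned}
H(Z)&=H(T\mid b)+\alpha_M\\
&\le\big(H(T\mid b)+\alpha_k\big)+\Big(\frac Mk-1\Big)\alpha_k\\
&\le m+\frac{2M-K}{K-M}\,\varepsilon m,
\end{aligned}$$
where the last step uses (5) and (6), averaged over $R$. By Lemma 1, the saving is at most $H(Z)/m$. ∎

### B. Achievability for Theorem 3

Recall that $d=K-M+1$, so that $2\le d\le M$. As in the known small Kakeya sets (see [12]), the gain comes from a quadratic map being two-to-one. Here we also need the map to become injective as soon as one coefficient vanishes.

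Let $F=\mathbb F_{q^d}$ have basis $\theta_1,\dots,\theta_d$ over $\mathbb F_q$. Define
$$G=\{(y_0,\dots,y_d)\in F^{d+1}:y_0y_d=1\}.$$
For $i\in[d]$, define $\phi_i:G\to F^d$ by
$$\phi_i(y)=\theta_i\,(y_1,\dots,y_d)-y_{i-1}e_i .$$

**Lemma 9.** *Let $c\in\mathbb F_q^d$ be non-zero, and let $\phi_c=\sum_ic_i\phi_i$.*

*(i) If some $c_i$ is zero, then $\phi_c$ is injective on $G$.*

*(ii) If no $c_i$ is zero and $y$ is uniform over $G$, then $H(y\mid\phi_c(y))\ge\frac13\log_q2$.*

*Proof:* Let $\theta=\sum_ic_i\theta_i$, which is non-zero. The $j$th entry of $\phi_c(y)$ is $\theta y_j-c_jy_{j-1}$. So two points $y$ and $y+\Delta$ of $G$ have the same image exactly when
$$\Delta_j=(c_j/\theta)\Delta_{j-1}\quad\text{for all }j\in[d].$$
Such a vector $\Delta$ is determined by $\Delta_0$. It satisfies $\Delta_d=\rho\Delta_0$, where $\rho=c_1\cdots c_d/\theta^d$. For $y\in G$, the condition $y+\Delta\in G$ becomes
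$$\Delta_0\,(y_d+\rho y_0+\rho\Delta_0)=0. \tag{7}$$

In case (i), $\rho=0$ and $y_d\ne0$, so $\Delta=0$.

In case (ii), $\rho\ne0$, and (7) has two distinct roots unless $\rho y_0^2=-1$. The entry $y_0$ is uniform over $q^d-1\ge3$ values, of which at most two are exceptional. Thus, with probability at least $1/3$, the point $y$ lies in a fiber of size two. ∎

**Lemma 10.** *The lower bound in Theorem 3 holds.*

*Proof:* We use one block for each $d$-subset $R\subseteq[K]$. The block is specified by a point $y^R\in G$. It places $\phi_1(y^R),\dots,\phi_d(y^R)$ in the coordinates of $R$, in increasing order, and zero in all other coordinates. Let $\mathcal N\subseteq(\bigoplus_RF^d)^K$ be the product of these blocks.

Each $\phi_i$ is injective by Lemma 9(i). So a uniform point $Z\in\mathcal N$ corresponds to independent uniform points $y^R$, and
$$H(Z)=\binom Kd\log_q|G|\le\binom Kdd^2.$$

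Fix $(W,S)$ and $c\in(\mathbb F_q^\times)^S$. Every $R$ meets $S$, because $d>K-M$. If $R\not\subseteq S$, then Lemma 9(i) shows that $c\cdot Z$ determines $y^R$. If $R\subseteq S$, then $W\notin R$, so this block of $Z_W$ is zero. Hence, $\mathcal N$ is fully decodable.

Applying Lemma 9(ii) to the $\binom Md$ blocks with $R\subseteq S$ gives
$$H(c\cdot Z)\le H(Z)-\beta,\qquad\beta\triangleq\frac13\binom Md\log_q2.$$
By Lemma 3,
$$\sigma^{\rm pri}\ge\frac{H(Z)}{H(Z)-\beta}\ge1+\frac{\beta}{\binom Kdd^2},$$
as claimed. ∎

### C. Converse for Theorem 4

**Lemma 11.** *For $q\ge3$, every linear protocol with $(W,S,C)$-privacy has saving at most $1+1/(q-2)$.*

*Proof:* Let $\mathcal N$ be the fully decodable subspace of Lemma 1, and take $S=[M]$. For $0\le j\le M$, let $\mathcal N_j$ consist of the points of $\mathcal N$ that vanish outside $S$ and in the coordinates $1,\dots,j$. Note that $\mathcal N_M=\{0\}$.

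For $c\in(\mathbb F_q^\times)^S$, let $\mathcal K_c=\{x\in\mathcal N:c\cdot x=0\}$. By (1), $\mathcal K_c\subseteq\mathcal N_0$. Therefore,
$$\dim\mathcal K_c=\sum_{j=1}^M\dim D_j(c),\qquad D_j(c)\triangleq\{x_j:x\in\mathcal K_c\cap\mathcal N_{j-1}\}.$$

Fix $j$ and all entries of $c$ except $c_j$. Apply (1) to the demand $j$ and the index set $(S\setminus\{j\})\cup\{K\}$. Since $x_K=0$ on $\mathcal N_0$, there is a linear map $\varphi:\mathbb F_q^m\to\mathbb F_q^m$, not depending on $c_j$, such that
$$x_j=\varphi\Big(\sum_{i\in S\setminus\{j\}}c_ix_i\Big)\quad\text{for all }x\in\mathcal N_0.$$
For $x\in\mathcal K_c$, this reads $x_j=-c_j\varphi(x_j)$. So $D_j(c)$ lies in the eigenspace of $\varphi$ for the eigenvalue $-1/c_j$.

As $c_j$ ranges over $\mathbb F_q^\times$, the spaces $D_j(c)$ are therefore independent. All of them lie in $\{x_j:x\in\mathcal N_{j-1}\}$, which has dimension $\dim\mathcal N_{j-1}-\dim\mathcal N_j$. Averaging over $c$ and summing over $j$, we obtain
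$$\mathbb E_c\dim\mathcal K_c\le\frac{\dim\mathcal N}{q-1}.$$
On the other hand, $\dim\mathcal K_c\ge\dim\mathcal N-m$ for every $c$. Hence, $\dim\mathcal N\le m(q-1)/(q-2)$. ∎

### D. Achievability for Theorem 4

**Lemma 12.** *For $M=K-1$, we have $\sigma^{\rm pri}\ge\log_qK$.*

*Proof:* Let $E=\mathbb F_q$ and $\mathcal N=\{e_1,\dots,e_K\}\subset E^K$. Here $S=[K]\setminus\{W\}$. For any $c\in(\mathbb F_q^\times)^S$ and $x\in\mathcal N$, we have $c\cdot x=0$ exactly when $x=e_W$. Thus, $c\cdot x$ determines $x_W$, and $\mathcal N$ is fully decodable. Lemma 3 applies with $H(Z)=\log_qK$ and $h\le1$. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[3] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112.

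[4] A. Heidarzadeh, F. Kazemi, and A. Sprintson, "Capacity of single-server single-message private information retrieval with private coded side information," arXiv:1901.09248.

[5] A. Heidarzadeh, F. Kazemi, and A. Sprintson, "The role of coded side information in single-server private information retrieval," arXiv:1910.07612.

[6] Y. Lu and S. A. Jafar, "On single server private information retrieval with private coded side information," arXiv:2202.07693.

[7] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, pp. 625–630, 1999.

[8] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," arXiv:0901.2529.

[9] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[10] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," in *Proc. IEEE FOCS*, 2008.

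[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] S. Saraf and M. Sudan, "An improved lower bound on the size of Kakeya sets over finite fields," *Analysis & PDE*, vol. 1, 2008.
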